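\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{retheorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\title{Neural Fragility Near Instability: Must a Nearly Unstable Network Have a Fragile Node?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surgery for drug-resistant epilepsy depends on finding the tissue where seizures begin. Neural fragility searches for it by computing the smallest real change to one row of a linear network model that makes the model unstable. This presumes that a network close to instability has a node at which such a change is small. We show that it does, and we find the optimal exponents. If an $n$-node discrete-time network is at distance $d$ from instability, then some node has fragility at most a constant times $\sqrt n\,d$ for contractions, $\sqrt n\,d^{2/3}$ for networks of bounded norm, and $\sqrt n\,d^{1/2}$ in general. The same method shows that the real stability radius of every stable real matrix is at most $10\,d^{2/3}$, whatever its size or norm.
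\end{abstract}

\section{Introduction}

When medication fails to control focal epilepsy, seizures can often be stopped by removing the region that generates them. The difficulty is to identify that region from intracranial EEG. One approach regards a seizure as a loss of stability in a network, and looks for the nodes from which stability is most easily destroyed.

Neural fragility makes this quantitative \cite{SS,Li17}. A linear system $x(t+1)=Ax(t)$ is fitted to the recording, and node $k$ is scored by the norm of the smallest destabilizing real perturbation of row $k$, or alternatively of column $k$. The score predicted surgical outcome in a retrospective study \cite{Li21}. Li and Huynh \cite{LH} began a study of its size under the assumption $\|A\|<1$. Their upper bound concerns one prescribed eigenvalue $r$, starts from the formula for real $r$, and has the denominator $1-\|(A-rI)^{-1}\|$. It therefore does not cover networks close to instability. A basic question remains: can a network be almost unstable while all of its nodes look robust?

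For complex perturbations the answer is immediate. If $d$ is the distance to instability \cite{VL,HP86}, some row admits a complex destabilizing perturbation of norm at most $\sqrt n\,d$. Connection weights are real, however, and the ratio of real to complex stability radii is unbounded \cite[Chapter 5]{HP05}. In continuous time there are $2\times2$ matrices with real radius $1$ and arbitrarily small complex radius \cite[Section 2]{AH}. Earlier work gives an exact formula for the real radius \cite{Qiu}, characterizes when the two radii are equal \cite{Lew}, and provides algorithms for structured and sparse perturbations \cite{GGMO,KP}. Byers and Kressner \cite{BK} showed that the real and complex condition numbers of a simple eigenvalue differ by at most a factor $\sqrt2$. That is a first-order statement, and it does not control the direction in which the eigenvalue moves. We know of no earlier bound forcing the fragility of some node, or even the real stability radius, to vanish uniformly with $d$.

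Here we prove such bounds and give examples showing that their exponents are optimal. We also show that the ratio of real to complex fragility at every node is controlled by the Kreiss constant of $A$. This yields a relative error bound for the fragility of an estimated system.

\section{Preliminaries}

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm. A matrix is \emph{stable} if its eigenvalues lie in the open unit disk, and \emph{unstable} otherwise. Throughout, $A\in M_n(\R)$ is stable, $b\in\R^n$ is a unit vector, and
\[
R(z)=R_A(z)=(zI-A)^{-1},\qquad g(z)=R(z)b .
\]
The coordinate vectors are $e_k$, the all-ones vector is $\one$, and $x_+=\max(x,0)$. The proofs are in the Appendix.

\subsection{From One Target Eigenvalue to the Unit Circle}

\begin{definition}[Neural fragility]
Let
\[
f(A,b)=\min\{\|\gamma\| : \gamma\in\R^n,\ A+b\gamma^T\text{ is unstable}\}.
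\]
The fragility of node $k$ is $f_k(A)=f(A,e_k)$, and $F(A)=\min_k f_k(A)$.
\end{definition}

A small value means a fragile node. Column perturbations correspond to $f_k(A^T)$. The minimum exists and is positive, because the destabilizing vectors form a closed set that omits $0$ and is nonempty (consider the trace). By continuity, a minimizer puts an eigenvalue on the unit circle. Hence $f_k(A)$ is the perturbation norm $\|\Gamma(r,k)\|$ of \cite{LH}, minimized over all targets with $|r|=1$.

\begin{definition}[Distances to instability]
Let $d(A)$ be the least norm of a complex $\Delta$ for which $A+\Delta$ is unstable. Define $d_\R(A)$ in the same way for real $\Delta$, and $d_1(A)$ for real $\Delta$ of rank one.
\end{definition}

Thus $d$ and $d_\R$ are the complex and real stability radii, and $d\le d_\R\le d_1\le F$.

\subsection{Prior Results}

For $|z|\ge1$, the matrix determinant lemma gives
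\begin{equation}\label{eq:det}
z\text{ is an eigenvalue of }A+b\gamma^T\iff \gamma^Tg(z)=1 .
\end{equation}
Write $f^\C(A,b)$ for the fragility when complex $\gamma$ are allowed.

\begin{lemma}[Complex stability radii {\cite[Chapter 5]{HP05}}]
We have
\[
\frac1{f^\C(A,b)}=\max_{|z|=1}\|g(z)\|,\qquad
\frac1{d(A)}=\max_{|z|=1}\|R(z)\|=\max_{|z|\ge1}\|R(z)\| .
\]
\end{lemma}

Every eigenvalue is within distance $1$ of the circle, so $d(A)\le1$. We also use a standard measure of transient growth \cite{TE}.

\begin{definition}[Kreiss constant]
$\K(A)=\sup_{|z|>1}(|z|-1)\|R(z)\|$.
\end{definition}

The Neumann series gives $1\le\K(A)\le\sup_{j\ge0}\|A^j\|$. In particular, $\K(A)=1$ when $\|A\|\le1$.

\section{Results}

\subsection{A nearly unstable network has a fragile node}

\begin{theorem}[Existence of a fragile node]\label{thm:node}
Let $A\in M_n(\R)$ be stable, with $d=d(A)$ and $L=\max(1,\|A\|)$. Then
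\[
d\le F(A)\le\sqrt n\,\min\Big\{\tfrac{13}2\K(A)\,d,\ \ 6L^{1/3}d^{2/3},\ \ 5\,d^{1/2}\Big\}.
\]
\end{theorem}

The theorem can be read as a certificate. If no node has fragility below $F$, then the network withstands every perturbation of norm less than $F^2/(25n)$, real or complex, on any set of edges. For a contraction the guaranteed margin is $2F/(13\sqrt n)$. All three exponents are needed.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge1$ and $0<\epsilon\le1$ there is a stable $A\in M_n(\R)$ with $\|A\|<1$, $d(A)=\epsilon$ and
\[
F(A)\ge\min\{1,\sqrt n\,\epsilon\}/\sqrt2 .
\]
\item[(b)] For $n\ge2$, $0<a\le1$ and $0<\epsilon\le a^2$ there is a stable $A\in M_n(\R)$ with $\|A\|\le1+a$, $d(A)\le\epsilon$ and
\[
F(A)\ge\min\{1/2,\ \sqrt n\,(a\epsilon)^{2/3}/22\}.
\]
\item[(c)] For $m\ge1$ and $\lambda\ge2$ there is a stable $A\in M_{2m+1}(\R)$ with
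\[
d(A)\le F(A^T)\le72\,\lambda^{1-2m},\qquad F(A)\ge10^{-4}m^{-2}\lambda^{-m-2}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:node} in both $n$ and $d$. The exponent drops from $1$ to $2/3$ as soon as the bound on $\|A\|$ exceeds $1$, so the hypothesis of \cite{LH} lies exactly at a threshold.

Letting $\lambda\to\infty$ in (c) shows that a bound $F\le C_nd^\alpha$ in dimension $n=2m+1$ requires $\alpha\le(m+2)/(2m-1)$. Hence no exponent above $1/2$ works in all dimensions. Part (c) also shows that rows and columns are not interchangeable. Theorem~\ref{thm:node} gives $F(A)\le5\sqrt{nF(A^T)}$, and the exponent $1/2$ is optimal here too.

The exponents do not improve if distance is measured by $d_\R$. Indeed, $F(A\oplus A)=F(A)$ by block triangularity. Also $d_\R(A\oplus A)\le d(A)$, because a destabilizing $\Delta_1+i\Delta_2$ for $A$ gives the destabilizing real matrix $\left(\begin{smallmatrix}\Delta_1&-\Delta_2\\ \Delta_2&\Delta_1\end{smallmatrix}\right)$ for $A\oplus A$, with the same norm.

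\subsection{Theoretical Analysis of Real and Complex Fragility}

\subsubsection{Bounds on the resolvent}

The vectors $\re(e^{it}g(z))$, $t\in\R$, trace an ellipse. Choose $\psi$ with $e^{-2i\psi}g(z)^Tg(z)\ge0$. Then
\begin{equation}\label{eq:axes}
g(z)=e^{i\psi}(p+iq),\qquad p,q\in\R^n,\quad p^Tq=0,\quad\|q\|\le\|p\|,
\end{equation}
and $p,q$ are the semi-axes. Real fragility directly controls only the minor axis.

\begin{lemma}[Minor axis]\label{lem:minor}
Let $f=f(A,b)$ and $|z|\ge1$. If $v$ is a real unit vector and $v^Tg(z)$ is real, then $f|v^Tg(z)|\le1$. Consequently $f\|q\|\le1$, and $f\|g(z)\|\le1$ if $z$ is real.
\end{lemma}

Away from the circle, analyticity controls the major axis as well. The idea of mapping a slit plane conformally to handle a real uncertain gain comes from the gain margin problem \cite{KT}. The angle inequality in the proof is Brune's \cite{Brune}.

\begin{lemma}[Growth outside the circle]\label{lem:growth}
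Let $f=f(A,b)$. Then $f\le2$, and for $|\zeta|>1$,
\[
f\|g(\zeta)\|\le\sqrt{1+\tau(\zeta)^2},\qquad\tau(\zeta)=\frac{2|\im\zeta|}{|\zeta|^2-1}.
\]
\end{lemma}

The next lemma is the main step. If the ellipse at $z$ is long and thin, then $g(z)$ and $g(\bar z)$ are nearly parallel approximate eigenvectors for two different eigenvalues. The resolvent must then be large at a point outside the circle, where Lemma~\ref{lem:growth} applies.

\begin{lemma}[Passing from the circle to its exterior]\label{lem:key}
Let $|z|=1$, $z\notin\R$, $0<\eta<1$ and $M=\frac12\sqrt{\eta^{-2}+3}$. There is $\rho>1$, depending only on $z$ and $\eta$, such that $\zeta=\rho z$ and $f=f(A,b)$ satisfy
\begin{equation}\label{eq:key}
f\|g(\zeta)\|\le M,\qquad(1-\eta)f\|g(z)\|\le2(\rho-1)\|R(\zeta)\|+(1+\eta)M .
\end{equation}
For $\eta=1/3$ we have $\rho-1\le|\im z|$, and these bounds read
\begin{equation}\label{eq:third}
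f\|g(\zeta)\|\le\sqrt3,\qquad f\|g(z)\|\le3(\rho-1)\|R(\zeta)\|+2\sqrt3 .
\end{equation}
\end{lemma}

\subsubsection{Bounds on the perturbation}

\paragraph{When the system is known}
The first consequence holds at every node.

\begin{theorem}[Real versus complex fragility]\label{thm:kreiss}
Let $A$ be stable with $\K(A)\le K$. For every real unit vector $b$,
\[
f^\C(A,b)\le f(A,b)\le\big(2K+2\sqrt K+\tfrac52\big)f^\C(A,b).
\]
For every $K\ge1$ there is a stable $A\in M_2(\R)$ with $\K(A)\le K$ and $f(A,e_1)>(2K-1)f^\C(A,e_1)$.
\end{theorem}

The worst ratio is therefore asymptotic to $2K$. For a contraction, each node's fragility is within a factor $13/2$ of the reciprocal of the network's peak response to a periodic input at that node.

If the perturbation need not lie in one row, then both $n$ and $L$ disappear from Theorem~\ref{thm:node}.

\begin{theorem}[Real versus complex stability radius]\label{thm:radius}
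Every stable real matrix satisfies
\[
d(A)\le d_\R(A)\le d_1(A)\le10\min\{\K(A)\,d(A),\ d(A)^{2/3}\}.
\]
There are stable $2\times2$ matrices with arbitrarily small $d$ for which $d_\R\ge d^{2/3}/9$ and $d_\R\ge\K d/30$.
\end{theorem}

So the exponent $1/2$ in Theorem~\ref{thm:node} is the cost of acting at a single node. The bound $10\,d^{2/3}$ is special to discrete time, as the continuous-time example in \cite{AH} shows.

\paragraph{When the system is estimated}
Li and Huynh \cite{LH} ask that the fragility of an estimate $\hat A$ be close to that of $A$, and compare upper bounds for the two. Lemma~\ref{lem:key} lets us compare the fragilities themselves, with all targets on the circle allowed.

\begin{theorem}[Fragility of an estimated system]\label{thm:est}
Let $A$ be stable, $0<\delta<1$, and $\hat A=A+E$ with $E$ real and $\|E\|\le\delta^2d(A)/(16\K(A))$. Then $\hat A$ is stable, and for every node $k$,
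\[
1-\delta\le\frac{f_k(\hat A)}{f_k(A)}\le\frac1{1-\delta}.
\]
\end{theorem}

The error is relative, and the condition on $E$ has no explicit dependence on the number of channels.

\section{Discussion}

A discrete-time network with a given number of nodes cannot approach instability without some node becoming fragile. How strongly this shows depends on transient growth. For contractions, real fragility is equivalent up to a constant to a peak gain. With large transients, the smallest row fragility can be close to the square root of the smallest column fragility, which is a reason to compute both.

Three quantities remain undetermined: the best constant in Theorem~\ref{thm:kreiss} for contractions, the exact exponent in each fixed dimension when the norm is unrestricted, and the best power of $\delta$ in Theorem~\ref{thm:est}. The results concern the linear model, and do not address whether a fragile node belongs to the epileptogenic zone.

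\appendix
\section{Appendix}

\subsection{Proofs of the resolvent bounds}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
If $x=v^Tg(z)$ is real and nonzero, then $\gamma=v/x$ is destabilizing by \eqref{eq:det}. Hence $f|x|\le1$. For real $z$, take $v$ parallel to $g(z)$.

If $q\ne0$, the plane spanned by $p$ and $q$ contains a unit vector $v$ satisfying the single linear condition $\im v^Tg(z)=0$. For this vector, $|v^Tg(z)|^2=(v^Tp)^2+(v^Tq)^2\ge\|q\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix a real unit vector $v$ and $0<f'<f$. The function $h=f'v^Tg$ is analytic on $\Omega=\{|\zeta|>1\}\cup\{\infty\}$. By Lemma~\ref{lem:minor}, it takes no real value of modulus at least $1$. Thus $(1+h)/(1-h)$ omits $(-\infty,0]$, and its principal square root $P$ has positive real part.

The map $w=(\zeta+1)/(\zeta-1)$ sends $\Omega$ onto the right half-plane, and $|\tan\arg w|=\tau(\zeta)$. As a function of $w$, $P$ maps this half-plane into itself and commutes with conjugation. The Schwarz--Pick inequality at $w$ and $\bar w$ gives
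\[
\frac{|\im P|}{|P|}\le\frac{|\im w|}{|w|}.
\]
So $\log P=x+iy$ satisfies $|\tan y|\le\tau:=\tau(\zeta)$. Since $h=\tanh(x+iy)$,
\[
|h|^2=\frac{\sinh^2x+\sin^2y}{\sinh^2x+\cos^2y}\le\max(1,\tau^2),\qquad
|\im h|=\frac{|\sin y\cos y|}{\sinh^2x+\cos^2y}\le\tau .
\]
Let $f'\to f$ and maximize over $v$. With $p,q$ the semi-axes at $\zeta$, we have $\max_v|v^Tg(\zeta)|=\|p\|$. Therefore
\[
f\|\re g(\zeta)\|\le f\|p\|\le\max(1,\tau),\qquad f\|\im g(\zeta)\|\le\tau .
\]
If $\tau\le1$, use $\|g\|^2=\|\re g\|^2+\|\im g\|^2$. If $\tau\ge1$, use $\|g\|^2=\|p\|^2+\|q\|^2$ and $f\|q\|\le1$. In both cases $f^2\|g(\zeta)\|^2\le1+\tau^2$.

Finally, $t\|\im g(it)\|\to1$ and $t\,\tau(it)\to2$ as $t\to\infty$. Hence $f\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $s=|\im z|$, and let $\rho>1$ be the unique solution of
\[
\frac{4\rho s^2}{(\rho-1)^2}=\eta^{-2}-1 .
\]
Since $|\zeta-z|=\rho-1$ and $|\zeta-\bar z|^2=(\rho-1)^2+4\rho s^2$, this means that $|\zeta-z|=\eta|\zeta-\bar z|$. Also
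\[
\tau(\zeta)^2=(\eta^{-2}-1)\frac{\rho}{(\rho+1)^2}\le\frac{\eta^{-2}-1}4,
\]
so Lemma~\ref{lem:growth} gives $f\|g(\zeta)\|\le M$.

By \eqref{eq:axes}, $2iq=e^{-i\psi}g(z)-e^{i\psi}g(\bar z)$. The resolvent identity yields
\[
2iR(\zeta)q=e^{-i\psi}\,\frac{g(z)-g(\zeta)}{\zeta-z}-e^{i\psi}\,\frac{g(\bar z)-g(\zeta)}{\zeta-\bar z}.
\]
Multiply by $\rho-1$ and use $\|g(\bar z)\|=\|g(z)\|$ to obtain
\[
2(\rho-1)\|R(\zeta)\|\,\|q\|\ge(1-\eta)\|g(z)\|-(1+\eta)\|g(\zeta)\| .
\]
Since $f\|q\|\le1$, this proves \eqref{eq:key}. For $\eta=1/3$ we have $(\rho-1)^2=\rho s^2/2\le\rho/2$. Thus $\rho\le2$, and then $\rho-1\le s$.
\end{proof}

\subsection{Proofs of the bounds on the perturbation}

We record one identity first. If $z=c+is$, the real and imaginary parts of $(zI-A)(p+iq)=e^{-i\psi}b$ give
\begin{equation}\label{eq:plane}
Ap=cp-sq-(\cos\psi)\,b,\qquad Aq=sp+cq+(\sin\psi)\,b .
\end{equation}

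\begin{retheorem}[Real versus complex fragility, Theorem~\ref{thm:kreiss}]
If $\K(A)\le K$, then $1\le f/f^\C\le2K+2\sqrt K+\frac52$, and the ratio can exceed $2K-1$.
\end{retheorem}
\begin{proof}
The lower bound is clear. For the upper bound we estimate $f\|g(z)\|$ on the circle. At $z=\pm1$ it is at most $1$. At other points, apply \eqref{eq:key} with $\eta=1/(x+1)$, where $x=2\sqrt K\ge2$. Then $2M=\sqrt{x^2+2x+4}\le x+\frac32$, so
\[
f\|g(z)\|\le2K\,\frac{x+1}x+\frac{(x+2)(x+\frac32)}{2x}
=2K+2\sqrt K+\frac74+\frac3{2x}\le2K+2\sqrt K+\frac52 .
\]

For the example, let $\kappa=2K-1$, $0<t<1$, and
\[
A=t\begin{pmatrix}0&-\kappa\\ 1/\kappa&0\end{pmatrix},\qquad R(z)=\frac{zI+A}{z^2+t^2}.
\]
For $|z|>1$,
\[
(|z|-1)\|R(z)\|\le\frac{|z|+t\kappa}{|z|+t}\le\frac{1+\kappa}2=K .
\]
Evaluating at $z=i$ gives $f^\C(A,e_1)\le1-t^2$. Now let $\gamma$ be real. If $A+e_1\gamma^T$ has eigenvalue $\pm1$, then $\|\gamma\|\ge1/\|R(\pm1)e_1\|\ge1$. If it has a nonreal eigenvalue on the circle, then its determinant $t^2-t\gamma_2/\kappa$ equals $1$. Hence $f(A,e_1)\ge\kappa(1-t^2)/t>\kappa f^\C(A,e_1)$ for $t$ close to $1$.
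\end{proof}

\begin{retheorem}[Existence of a fragile node, Theorem~\ref{thm:node}]
The number $\varphi=F(A)/\sqrt n$ is at most each of $\frac{13}2\K(A)d$, $6L^{1/3}d^{2/3}$ and $5d^{1/2}$.
\end{retheorem}
\begin{proof}
Choose $z=c+is$ on the circle with $s\ge0$ and $\|R(z)\|=1/d$. Choose $b=e_k$ with $\|g(z)\|\ge1/(\sqrt n\,d)$. Put $f=f_k(A)$ and $\kappa=f\|g(z)\|$, so that
\[
\kappa\ge\varphi/d .
\]
Theorem~\ref{thm:kreiss} gives $\kappa\le\frac{13}2\K(A)$, which proves the first bound.

If $\kappa\le2\sqrt3$, the other two bounds follow from $d\le1$. Assume $\kappa>2\sqrt3$. Then $s>0$ by Lemma~\ref{lem:minor}. The point $\zeta$ in \eqref{eq:third} is the same for all nodes, so every column of $R(\zeta)$ has norm at most $\sqrt3/F(A)$. Hence $\|R(\zeta)\|\le\sqrt3/\varphi$, and \eqref{eq:third} gives
\begin{equation}\label{eq:low}
\kappa-2\sqrt3\le3\sqrt3\,s/\varphi .
\end{equation}
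If $\varphi>5\sqrt d$, this would imply $5<2\sqrt{3d}+3\sqrt3/5$, which is false for $d\le1$. This proves the third bound.

For the second, take the inner product of the second equation in \eqref{eq:plane} with $p/\|p\|$. This gives $s\|p\|\le L\|q\|+1$. Since $f\|q\|\le1$, $f\|p\|\ge\kappa-1$ and $f\le2$, we obtain $s(\kappa-1)\le L+2$. Combining this with \eqref{eq:low} eliminates $s$:
\[
\varphi\,(\kappa-2\sqrt3)^2\le3\sqrt3\,(L+2).
\]
As $\kappa\ge\varphi/d$, it follows that $(\varphi-2\sqrt3\,d)_+^3\le3\sqrt3\,(L+2)d^2$. Therefore
\[
\varphi\le2\sqrt3\,d+\sqrt3\,(L+2)^{1/3}d^{2/3}\le\sqrt3\,(2+3^{1/3})L^{1/3}d^{2/3}\le6L^{1/3}d^{2/3}.\qedhere
\]
\end{proof}

\begin{retheorem}[Upper bounds in Theorem~\ref{thm:radius}]
$d_1(A)\le10\,\K(A)d$ and $d_1(A)\le10\,d^{2/3}$, where $d=d(A)$.
\end{retheorem}
\begin{proof}
Write $r=d_1(A)=d_1(A^T)$. Then $f(A,v)\ge r$ and $f(A^T,v)\ge r$ for all real unit vectors $v$. Splitting a complex vector into real and imaginary parts shows that every complex matrix $X$ has a real unit vector $v$ with $\|Xv\|\ge\|X\|/\sqrt2$. So we may choose $z=c+is$ on the circle, with $s\ge0$, and a real unit vector $b$ such that
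\[
\kappa:=r\|g(z)\|\ge\frac r{\sqrt2\,d}.
\]
Theorem~\ref{thm:kreiss} gives $\kappa\le\frac{13}2\K(A)$, and the first bound follows.

If $\kappa\le2\sqrt3$, then $r\le2\sqrt6\,d$ and the second bound holds. Assume $\kappa>2\sqrt3$, so that $s>0$. The first part of \eqref{eq:third}, applied to all real unit vectors, gives $\|R(\zeta)\|\le\sqrt6/r$. The second part then gives
\[
0<t:=\frac{r(\kappa-2\sqrt3)}{3\sqrt6}\le s .
\]

We now push the approximate eigenvalue $z$ out of the disk with a small real perturbation. Put
\[
\tilde A=A-\frac{t\,qp^T}{\|p\|^2},\qquad a=\sqrt{1+t/s}\le\sqrt2,\qquad w=c+ias,\qquad u=\frac p{\|p\|}.
\]
We have $r\|q\|\le1$ and $r\|p\|\ge\kappa-1$. Hence $\|\tilde A-A\|\le t/(\kappa-1)\le r/2$. Because $\tilde A^T-A^T$ has the form $u\gamma^T$, the matrix $\tilde A$ is stable and $f(\tilde A^T,u)\ge r/2$.

From \eqref{eq:plane}, $p^Tq=0$ and $s+t=a^2s$, we get
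\[
(wI-\tilde A)(p+iaq)=(\cos\psi-ia\sin\psi)\,b .
\]
Moreover $|w|^2-1=ts>0$, so $\tau(w)=2a/t$. Lemma~\ref{lem:growth}, applied to $\tilde A^T$ and $u$, yields
\[
\frac{\|p\|}a\le|u^T(wI-\tilde A)^{-1}b|\le\|(wI-\tilde A^T)^{-1}u\|\le\frac2r\Big(1+\frac{2a}t\Big).
\]
Thus $r\|p\|\le2\sqrt2+8/t$, and $\kappa\le\sqrt{1+r^2\|p\|^2}\le3+8/t$. Substituting the definition of $t$ gives $r(\kappa-2\sqrt3)^2\le24\sqrt6$. Since $\kappa\ge r/(\sqrt2\,d)$,
\[
(r-2\sqrt6\,d)_+^3\le48\sqrt6\,d^2 .
\]
We conclude that $r\le2\sqrt6\,(d+d^{2/3})\le10\,d^{2/3}$.
\end{proof}

\begin{retheorem}[Fragility of an estimated system, Theorem~\ref{thm:est}]
If $\|E\|\le\delta^2d(A)/(16\K(A))$, then $\hat A$ is stable, and each of $f_k(A)$ and $f_k(\hat A)$ is at least $1-\delta$ times the other.
\end{retheorem}
\begin{proof}
Write $K=\K(A)$ and $d=d(A)$. Let $\gamma$ be real with $\|\gamma\|\le(1-\delta)f_k(A)$, and put $B=A+e_k\gamma^T$. Then $B$ is stable and $f_k(B)\ge\delta f_k(A)$. Hence $\|\gamma\|\le(1-\delta)f_k(B)/\delta$. The identity $R_B=R_A+R_Be_k\gamma^TR_A$ shows that, for $|w|\ge1$ and $M\ge1$,
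\begin{equation}\label{eq:transfer}
f_k(B)\|R_B(w)e_k\|\le M\quad\Longrightarrow\quad\|R_B(w)\|\le\frac M\delta\|R_A(w)\| .
\end{equation}
Let $z$ be a nonreal point of the circle, and apply \eqref{eq:third} to $B$. Its first part and \eqref{eq:transfer} give $(\rho-1)\|R_B(\zeta)\|\le\sqrt3K/\delta$. Its second part then gives
\[
f_k(B)\|R_B(z)e_k\|\le3\sqrt3\,K/\delta+2\sqrt3\le9K/\delta .
\]
This also holds at $z=\pm1$, by Lemma~\ref{lem:minor}. A second use of \eqref{eq:transfer} yields $d(B)\ge\delta^2d/(9K)$. As $\gamma$ was arbitrary, we have shown that
\begin{equation}\label{eq:oneway}
\|E\|<\frac{\delta^2d(A)}{9\K(A)}\quad\Longrightarrow\quad A+E\text{ is stable and }f_k(A+E)\ge(1-\delta)f_k(A).
\end{equation}

It remains to exchange $A$ and $\hat A$. Since $\|E\|\le d/16$, the Neumann series gives $\|R_{\hat A}(w)\|\le\frac{16}{15}\|R_A(w)\|$ for $|w|\ge1$. Thus $d/K\le(16/15)^2d(\hat A)/\K(\hat A)$. Because $16/225<1/9$, \eqref{eq:oneway} also applies to $\hat A$ and $-E$.
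\end{proof}

\subsection{Proofs of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Take $A=(1-\epsilon)\one\one^T/n$. It is symmetric with $d(A)=\epsilon$. On the circle, $\|R(z)e_k\|^2\le1+1/(n\epsilon^2)$. Now use $f\ge f^\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $\omega=(a\epsilon/\sqrt2)^{1/3}<a$ and
\[
C=\begin{pmatrix}1&a\\ -\omega^2/a&1-2\omega^2\end{pmatrix}.
\]
Separating the diagonal and off-diagonal parts gives $\|C\|\le1+a\le2$. The characteristic polynomial is $\chi(z)=z^2-2(1-\omega^2)z+1-\omega^2$. Its roots are $1-\omega^2\pm i\omega\sqrt{1-\omega^2}$, so $C$ is stable. We have $\chi(\pm1)\ge\omega^2$, and for $z=e^{i\theta}$,
\begin{equation}\label{eq:chi}
\chi(z)/z=(2-\omega^2)\cos\theta-2(1-\omega^2)+i\omega^2\sin\theta .
\end{equation}
The real part vanishes when $1-\cos\theta=\omega^2/(2-\omega^2)$, and there $|\chi(z)|\le\sqrt2\,\omega^3$. The $(1,2)$ entry of $R_C$ is $a/\chi$. Hence $d(C)\le\sqrt2\,\omega^3/a=\epsilon$.

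Let $Q$ be the $n\times2$ matrix with rows $\sqrt{2/n}\,(\cos\frac{\pi k}n,\sin\frac{\pi k}n)$, $k=1,\dots,n$. Its columns are orthonormal. The matrix $A=QCQ^T$ is stable, has norm $\|C\|$, and satisfies
\[
R_A(z)=QR_C(z)Q^T+(I-QQ^T)/z .
\]
In particular $d(A)\le\epsilon$. We have $R_C(z)=(zI-\adj C)/\chi(z)$ and $\|\adj C\|=\|C\|\le2$. So for every real $\gamma$,
\[
\gamma^TR_A(z)e_k=\frac{\alpha_1z+\alpha_0}{\chi(z)}+\frac\beta z,\qquad
|\alpha_0|+|\alpha_1|\le3\sqrt{2/n}\,\|\gamma\|,\quad|\beta|\le\|\gamma\|,
\]
with real coefficients $\alpha_0,\alpha_1,\beta$.

Suppose that $\|\gamma\|\le1/2$ and that this expression equals $1$ at $z=e^{i\theta}$. Then
\[
\frac{\chi(z)}z=\frac{\alpha_1z+\alpha_0}{z-\beta}.
\]
If $z=\pm1$, this gives $\omega^2\le2(|\alpha_0|+|\alpha_1|)$. Otherwise, take imaginary parts, use \eqref{eq:chi}, and cancel $\sin\theta$:
\[
\omega^2=-\frac{\alpha_0+\alpha_1\beta}{|z-\beta|^2}\le4(|\alpha_0|+|\alpha_1|).
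\]
In both cases $\|\gamma\|\ge\sqrt n\,\omega^2/(12\sqrt2)\ge\sqrt n\,(a\epsilon)^{2/3}/22$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:radius}]
Use the matrix $C$ above with $a=1$, so that $d(C)\le\sqrt2\,\omega^3$. A real $2\times2$ matrix is stable exactly when its determinant is less than $1$ and its characteristic polynomial is positive at $\pm1$. For $C$, each condition holds with margin at least $\omega^2$.

A real $\Delta$ with $\|\Delta\|\le1$ changes the trace by at most $2\|\Delta\|$ and the determinant by at most $2\|C\|\|\Delta\|+\|\Delta\|^2\le5\|\Delta\|$. Hence $d_\R(C)\ge\omega^2/7\ge d(C)^{2/3}/9$.

If $\mu$ is an eigenvalue of $C$, the two spectral projections are $(C-\bar\mu I)/(\mu-\bar\mu)$ and its conjugate. The sum of their norms bounds the Kreiss constant, so $\K(C)\le3/(\omega\sqrt{1-\omega^2})$. Since $21\sqrt2<30$, we get $d_\R(C)\ge\K(C)d(C)/30$ for all small $\omega$.
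\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
The network consists of $m$ oscillators with a common frequency and geometrically spaced damping, together with one readout node. The spacing keeps the readout's response away from the real axis wherever that response is large.

\emph{Construction.} For $j=1,\dots,m$ put $t_j=\lambda^{-j}$ and $\rho_j=1-t_j\ge\frac12$. Let $\delta=t_m$, $N=m\lambda$ and $\eta=1/(24\lambda)$. Define
\[
B=\bigoplus_{j=1}^m\begin{pmatrix}0&1\\ -\rho_j&0\end{pmatrix},\qquad\text{so that}\qquad
R_B(z)=\bigoplus_{j=1}^m\frac1{z^2+\rho_j}\begin{pmatrix}z&1\\ -\rho_j&z\end{pmatrix}.
\]
In $\R^{2m}$ let $u=(1,0,\dots,1,0)^T$ and $v=(0,1,\dots,0,1)^T$, and put $S=\eta I+v\one^T$. Then $S^{-1}=\eta^{-1}\big(I-v\one^T/(\eta+m)\big)$, so $\|S^{-1}\|\le3/\eta=72\lambda$. With nodes numbered $0,\dots,2m$, let
\[
A=\begin{pmatrix}0&\delta^{-1}u^TS\\ 0&S^{-1}BS\end{pmatrix},\qquad
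R_A(z)=\begin{pmatrix}z^{-1}&(\delta z)^{-1}u^TR_B(z)S\\ 0&S^{-1}R_B(z)S\end{pmatrix}.
\]
The matrix $A$ is stable because $B$ is.

\emph{One column is fragile.} Let $\beta\in\R^{2m+1}$ have first entry $0$ and remaining block $-\delta^2S^{-1}e_{2m-1}$. Then $e_0^TR_A(i)\beta=-\delta/(i^2+\rho_m)=1$. So $A+\beta e_0^T$ has the eigenvalue $i$, and
\[
d(A)\le F(A^T)\le\|\beta\|\le72\lambda\delta^2=72\lambda^{1-2m}.
\]

\emph{Size of the responses.} Since $R_A(z)e_0=e_0/z$, we have $f_0(A)=1$. Fix $k\ge1$ and $|z|=1$. Column $k$ of $R_A(z)$ has first entry $T/\delta$ and remaining block $h$, where
\[
T=z^{-1}u^TR_B(z)(v+\eta e_k),\qquad h=S^{-1}R_B(z)(v+\eta e_k).
\]
Put $x=|z^2+1|$, $y=\max(x,\delta)$ and $H=\sum_jz^2/(z^2+\rho_j)$. We have $|z^2+\rho_j|^2=t_j^2+\rho_jx^2\ge y^2/2$, and hence $\|R_B(z)\|\le2\sqrt2/y$. It follows that
\begin{equation}\label{eq:sizes}
|H|\le\frac{\sqrt2\,m}y,\qquad|T-z^{-3}H|\le\frac{\sqrt2\,\eta}y\le\frac1{16\lambda y},\qquad|T|\le\frac{2m}y,\qquad\|h\|\le\frac{250N}\delta .
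\end{equation}

\emph{Phase near resonance.} Suppose $x\le1/(24N)$. Every term of $H$ has positive real part, since
\[
\re\frac{z^2}{z^2+\rho_j}=\frac12+\frac{1-\rho_j^2}{2|z^2+\rho_j|^2}\ge\frac{t_j}{2(t_j^2+x^2)}.
\]
As $\delta\le y\le1$, some $j$ satisfies $y/\lambda\le t_j\le y$. Thus $\re H\ge1/(4\lambda y)$. One of $\pm i$ is within $x/\sqrt2$ of $z$, so one of $\pm i$ is within $3x/\sqrt2$ of $z^{-3}$. By \eqref{eq:sizes},
\[
|\im T|\ge\frac1{4\lambda y}-\frac{3mx}y-\frac1{16\lambda y}\ge\frac1{16\lambda y}\ge\frac{|T|}{32N}.
\]
Every real multiple of $T$ is therefore at distance at least $1/(32N)$ from $1$.

\emph{No row is fragile.} Let $\gamma=(\gamma_0,\gamma')$ be real with $\|\gamma\|\le10^{-4}\delta/N^2$. If $x\le1/(24N)$, the previous step gives $|1-\gamma_0T/\delta|\ge1/(32N)$. If $x>1/(24N)$, then $|T|\le48N^2$, so $|\gamma_0T/\delta|<1/2$ and the same inequality holds. On the other hand, \eqref{eq:sizes} gives $|(\gamma')^Th|\le1/(40N)$. Hence $\gamma^TR_A(z)e_k\ne1$ at every point of the circle. By \eqref{eq:det},
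\[
f_k(A)\ge10^{-4}\delta/N^2=10^{-4}m^{-2}\lambda^{-m-2}.\qedhere
\]
\end{proof}

\end{document}
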